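# Sharp worst-case bounds for convex dose penalties in optimal control of the heat equation in three and more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volumetric dose objectives ask that an accumulated state exceed a level $U$ on most of a target region and stay below a level $L<U$ on most of a risk region. Barnard and Clason replaced the violated volume by an $L^1$ penalty. We determine the cost of this replacement in the worst case over the two regions, for large penalty parameters and for the heat equation with nonnegative bounded controls acting on the whole domain.

If the penalized problem may use controls up to a large multiple of $M^2$, its solution violates at most $1+U/L+\delta$ times the least volume attainable with controls bounded by $M$. For $n\ge3$ and large $M$, this is optimal among convex integral penalties chosen before the regions. None has a factor below $1+U/L$, however large the control bound. With a control bound $o(M^2)$, each can miss the levels at every point, while a control bounded by $M$ misses only a vanishing fraction of the target. For $n=1$, and for $n=2$ with $U>2L$, a multiple of $M$ suffices.

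## 1 Introduction

We study how well a convex optimal control problem can minimize the volume on which an accumulated state misses prescribed levels. The question comes from radiotherapy, where a plan is judged by how much of the tumor is underdosed and how much of the nearby organs is overdosed. These volumes are nonconvex functions of the control, so they are commonly replaced by convex penalties.

Let $\Omega\subset\mathbb R^n$ be a bounded, connected, smooth domain, and let $\Omega_0\ni0$ be an open set with $\overline{\Omega}_0\subset\Omega$. For a control $u$, let $y=Su$ solve $y_t-\Delta y=u$ in $Q=(0,T)\times\Omega$ with zero initial and Dirichlet data. (Other diffusion coefficients are covered by rescaling space.) The *dose* is $Du=\int_0^Ty(t)\,dt$.

An *anatomy* is a pair of disjoint open sets $\omega_T,\omega_R\subset\Omega_0$, the target and the risk region. Given levels $0<L<U$ and weights $w_1,w_2>0$, the violated volume and its least value are
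$$
\mathcal V(u)=w_1\big|\omega_T\cap\{Du<U\}\big|+w_2\big|\omega_R\cap\{Du>L\}\big|,\qquad \mathcal V^*(M)=\inf_{0\le v\le M}\mathcal V(v).
$$

Set $V_{\rm ad}=\{u\in L^2(Q):0\le u\le U_{\max}\}$ with $0<U_{\max}<\infty$, and $\Phi(u)=\frac12\|u\|^2_{L^2(Q)}+\frac\alpha2\|Su-z\|^2_{L^2(Q)}$ with $\alpha\ge0$ and $z\in L^2(Q)$. For $\beta>0$, let $u_\beta$ be the unique solution of
$$
\min_{u\in V_{\rm ad}}\ \Phi(u)+\beta\int_{\omega_T}g_1(Du)\,dx+\beta\int_{\omega_R}g_2(Du)\,dx. \tag{$\mathcal P$}
$$
Here $g=(g_1,g_2)$ is a *convex penalty*: both functions are convex on $\mathbb R$, $g_1$ is strictly decreasing on $[0,U]$, and $g_2$ is strictly increasing on $[L,\infty)$. This includes quadratic and Huber penalties, with or without safety margins. Barnard and Clason [1] proposed the $L^1$ penalty
$$
g_1(d)=w_1(U-d)^+,\qquad g_2(d)=w_2(d-L)^+. \tag{1.1}
$$
They proved well-posedness and convergence results and observed small violated volumes in a one-dimensional example, but did not estimate these volumes.

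We measure a penalty by its worst-case factor
$$
\varrho_g(M,U_{\max})=\inf\Big\{\varrho\ge0:\ \limsup_{\beta\to\infty}\mathcal V(u_\beta)\le\varrho\,\mathcal V^*(M)\ \text{ for every anatomy}\Big\},
$$
with $\inf\emptyset=\infty$. For $n\ge3$ and $M\to\infty$ we prove the following.

* If $U_{\max}/M^2\to\infty$, the factor of the $L^1$ penalty tends to $1+U/L$, and so does $\inf_g\varrho_g$.
* If $U_{\max}/M^2\to0$, then $\inf_g\varrho_g\to\infty$.

In this sense the penalty of [1] is the best convex one, and convexity costs a squaring of the control bound. The anatomies in the lower bounds are small and finely divided, and they depend on the control bounds and on the penalty. We make no claim that they are clinically typical.

We next describe the closest earlier work. Convex substitutes for dose–volume criteria in discretized planning include mean-tail doses [4, 8] and hinge functions [5]; a nonconvex alternative is developed in [7]. We are not aware of a comparison with the least violated volume that is uniform in the anatomy. The nearest analogue is in classification, where Ben-David, Loker, Srebro and Sridharan [2] showed that the hinge loss has, up to a constant factor, the best worst-case guarantee among convex losses for linear predictors.

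Three ideas below are borrowed. Comparing with a competitor that has fewer resources is known as resource augmentation [6]. Bounding the violations by the mass of the multiplier is familiar from support vector machines [9]. The small balls in Section 3.3 have the critical size of Cioranescu and Murat [3].

Section 2 proves the volume estimate for the $L^1$ penalty. Section 3 contains the two matching lower bounds, and Section 4 treats low dimensions.

## 2 Dose operator and volume estimate

Constants $C,c>0$ depend only on $\Omega,\Omega_0,T,L,U,\alpha,z$, and $C_\delta$ also depends on $\delta$. We put $r_0=\operatorname{dist}(\Omega_0,\partial\Omega)$.

Let $E_\tau$ be the Dirichlet heat semigroup, $k_\tau$ its kernel, and $K_\tau$ the Gauss kernel. Write $G_s=\int_0^sE_\tau\,d\tau$, with symmetric kernel $G_s(x,\xi)\ge0$. From now on, controls are functions of the remaining time $s=T-t$. Then
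$$
Du=\int_0^TG_su(s)\,ds,\qquad -\Delta Du=\int_0^T\big(u(s)-E_su(s)\big)\,ds.
$$
In particular,
$$
0\le Du\le T^2M/2,\qquad|\Delta Du|\le TM\qquad\text{if }0\le u\le M. \tag{2.1}
$$
By interior elliptic estimates and weak compactness of $V_{\rm ad}$, the set $D(V_{\rm ad})$ is compact in $C(\overline\Omega_0)$.

For $x\in\overline\Omega_0$, $\xi\in\Omega$ and $r\le r_0$, the maximum principle gives
$$
0\le K_\tau(x-\xi)-k_\tau(x,\xi)\le Ce^{-c/\tau},\qquad \int_{B_r(x)}k_\tau(x,\xi)\,d\xi\ge1-\frac{2n\tau}{r^2}. \tag{2.2}
$$
For the second estimate, compare $E_\tau\chi_{B_r(x)}$ with the caloric function $1-(|\xi-x|^2+2n\tau)/r^2$.

We first show that a bounded control needs room to pass from one level to the other.

**Lemma 2.1.** *There is $\kappa>0$ with the following property. If $M\ge1$, $0\le v\le M$, and $x,x'\in\Omega_0$ satisfy $Dv(x)\ge U$ and $Dv(x')\le L$, then $|x-x'|\ge\kappa M^{-1/2}$.*

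*Proof.* Let $R=c_1M^{-1/2}$, where $0<c_1<r_0$ and $Tc_1^2/(2n)\le(U-L)/4$. We may assume $t:=|x-x'|/R<1$. Let $H\ge0$ be harmonic in $B_R(x')$ with boundary values $Dv$. By (2.1), $|Dv-H|\le TMR^2/(2n)\le(U-L)/4$. Harnack's inequality yields
$$
\frac{3U+L}4\le H(x)\le\frac{1+t}{(1-t)^{n-1}}H(x')\le\frac{1+t}{(1-t)^{n-1}}\cdot\frac{U+3L}4 .
$$
Since $U>L$, this bounds $t$ from below. ∎

Conversely, a short pulse just before the final time separates any two sets at positive distance.

**Lemma 2.2.** *Let $X\subset\Omega_0$, $0<r\le\min\{r_0,\sqrt T\}$, $\eta\in(0,1)$ and $s_0=\eta r^2/(2n)$. Define*
$$
\pi(s,\xi)=2s_0^{-2}\chi_{(0,s_0)}(s)\,\chi_{X+B_r}(\xi).
$$
*Then $0\le D\pi\le1$ in $\Omega$, $D\pi\ge1-\eta$ on $X$, and $D\pi\le\eta$ at all points of $\Omega_0$ at distance at least $2r$ from $X$.*

*Proof.* The dose $D\pi$ is an average of the functions $E_\tau\chi_{X+B_r}$ over $\tau\le s_0$. The claims follow from the second estimate in (2.2) and from $E_\tau1\le1$. ∎

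Testing the optimality conditions with such a pulse gives the upper bound.

**Theorem 2.3.** *Let $n\ge1$, $\delta\in(0,1)$, $M\ge1$ and $U_{\max}\ge C\delta^{-2}\cdot\delta^{-1}M^2$. For every anatomy, all weights and all $\beta>0$, the solution of $(\mathcal P)$ with the $L^1$ penalty (1.1) satisfies*
$$
\mathcal V(u_\beta)\le\Big(1+\frac UL+\delta\Big)\mathcal V^*(M)+\frac{C_\delta M^3}\beta .
$$

*Proof.* By the sum and chain rules for subdifferentials, as in [1, Theorem 2.2], there is $\lambda\in L^\infty(\omega_T\cup\omega_R)$ such that
$$
\beta\int\lambda\,(Du-Du_\beta)\,dx\le\Phi'(u_\beta)(u-u_\beta)\le\Phi(u)\qquad\text{for all }u\in V_{\rm ad}.
$$
It has the following pointwise properties.

* On $\omega_T$ we have $0\le\lambda\le w_1$, with $\lambda=w_1$ where $Du_\beta<U$ and $\lambda=0$ where $Du_\beta>U$.
* On $\omega_R$ we have $-w_2\le\lambda\le0$, with $\lambda=-w_2$ where $Du_\beta>L$ and $\lambda=0$ where $Du_\beta<L$.

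Put $a=\int_{\omega_T}\lambda$ and $b=-\int_{\omega_R}\lambda$. Then $\mathcal V(u_\beta)\le a+b$ and $\int\lambda\,Du_\beta\le Ua-Lb$. Hence
$$
\int\lambda\,Du\,dx\le Ua-Lb+\Phi(u)/\beta\qquad\text{for all }u\in V_{\rm ad}. \tag{2.3}
$$
With $\Lambda=1+U/L$, the choice $u=0$ gives
$$
\mathcal V(u_\beta)\le\Lambda a+\Phi(0)/(L\beta). \tag{2.4}
$$

To estimate $a$, let $0\le v\le M$ and set $X=\omega_T\cap\{Dv\ge U\}$ and $X'=\omega_R\cap\{Dv\le L\}$. The integral of $|\lambda|$ outside $X\cup X'$ is at most $\mathcal V(v)$. By Lemma 2.1, the two sets have distance at least $2r:=\kappa M^{-1/2}$, where we may assume $\kappa\le\min\{r_0,\sqrt T\}$.

Let $\pi$ be the pulse of Lemma 2.2 with $\eta=\delta/(\Lambda(\Lambda+\delta))$, and let $u=(L/\eta)\pi$. Then $u\le C\delta^{-3}M^2$, so $u$ is admissible, and $\Phi(u)\le C_\delta M^3$. Moreover $Du\ge(1-\eta)L/\eta$ on $X$, $Du\le L$ on $X'$, and $0\le Du\le L/\eta$ everywhere. Therefore
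$$
\int\lambda\,Du\,dx\ge\frac L\eta\big((1-\eta)a-\mathcal V(v)\big)-Lb .
$$
Combining this with (2.3), we obtain $(1-\eta\Lambda)a\le\mathcal V(v)+C_\delta M^3/\beta$. Since $\Lambda/(1-\eta\Lambda)=\Lambda+\delta$, the claim follows from (2.4) by taking the infimum over $v$. ∎

The constants do not depend on the weights. The theorem therefore also covers the volume fractions used in [1], where $w_1=|\omega_T|^{-1}$ and $w_2=|\omega_R|^{-1}$. For the levels $U=0.5$ and $L=0.2$ chosen there, $1+U/L=3.5$.

## 3 Lower bounds for convex penalties

In this section $n\ge3$, and constants may depend on $\delta$. We write $\langle\mu,f\rangle=\int f\,d\mu$ and denote the uniform probability measure on $\partial B_R=\partial B_R(0)$ by $\varsigma_R$.

Let $\Gamma=\int_0^\infty K_\tau\,d\tau=c_n|x|^{2-n}$ be the Newtonian kernel, also written as a function of $|x|$. By Newton's theorem, $\Gamma*\varsigma_R=\min\{\Gamma,\Gamma(R)\}$. From (2.2),
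$$
0\le\Gamma(x-\xi)-G_s(x,\xi)\le Cs^{1-n/2}\qquad(x\in\overline\Omega_0,\ \xi\in\Omega,\ 0<s\le T). \tag{3.1}
$$

### 3.1 Construction of anatomies from multipliers

The first lemma turns an infeasible system of pointwise constraints into an anatomy on which a given penalty fails everywhere.

Let $X_0,\dots,X_k\subset\Omega_0$ be disjoint nonempty compact sets, let $\ell_1,\dots,\ell_k>L$, and put
$$
\ell_0=\max\Big\{\min_{X_0}Du:\ u\in V_{\rm ad},\ Du\le\ell_j\text{ on }X_j\text{ for }1\le j\le k\Big\}. \tag{3.2}
$$
The maximum is attained by compactness, and $\ell_0\ge0$.

**Lemma 3.1.** *Assume $\ell_0<U$.*

*(i) There are measures $\lambda_j\ge0$ on $X_j$ with masses $a_j$, where $a_0>0$ and $\sum_ja_j=1$, such that $\lambda=\lambda_0-\sum_{j\ge1}\lambda_j$ satisfies*
$$
\langle\lambda,Du\rangle\le a_0\ell_0-\sum_{j\ge1}a_j\ell_j\qquad\text{for all }u\in V_{\rm ad}. \tag{3.3}
$$

*(ii) Let $g$ be a convex penalty, and set $\sigma_0=-g_1'(\ell_0)>0$ and $\sigma_j=g_2'(\ell_j)>0$ for $j\ge1$, using right derivatives. Given neighborhoods $O_j$ of $X_j$, there are $t>0$ and disjoint open sets $\omega_j\subset O_j\cap\Omega_0$ with $|\omega_j|=ta_j/\sigma_j$ and the following property. For $\omega_T=\omega_0$, $\omega_R=\bigcup_{j\ge1}\omega_j$ and all sufficiently large $\beta$,*
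$$
Du_\beta<U\ \text{ on all of }\omega_T,\qquad Du_\beta>L\ \text{ on all of }\omega_R. \tag{3.4}
$$

*Proof.* (i) In $C(\bigcup_jX_j)$, the convex set $D(V_{\rm ad})$ does not meet the open convex set of functions $f$ with $f>\ell_0$ on $X_0$ and $f<\ell_j$ on $X_j$ for $j\ge1$. The Hahn–Banach theorem gives a measure $\lambda\ne0$ with $\langle\lambda,Du\rangle\le\inf_f\langle\lambda,f\rangle$ for all $u\in V_{\rm ad}$.

Since the infimum is finite, $\lambda$ has the stated signs, and the infimum is the right-hand side of (3.3). We normalize the total mass to one. Taking $u=0$ shows that $a_0>0$.

(ii) Let $\bar u$ attain the maximum in (3.2). Then equality holds in (3.3) for $\bar u$, and $D\bar u=\ell_j$ on $\operatorname{supp}\lambda_j$ for every $j$.

We claim that $\bar u$ is the only maximizer of $\langle\lambda,Du\rangle=\int_Qpu$ over $V_{\rm ad}$, where $p(s)=G_s\lambda$. For each $s>0$, the function $\partial_sp(s)=E_s\lambda$ is real analytic in $\Omega$. It is not identically zero, because otherwise the eigenfunction expansion would give $E_\tau\lambda=0$ for all $\tau>0$, and hence $\lambda=0$. Thus $\partial_sp\neq0$ almost everywhere.

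For almost every $\xi$, the function $p(\cdot,\xi)$ is absolutely continuous, so its derivative vanishes almost everywhere on its zero set. It follows that $p\ne0$ almost everywhere. Every maximizer therefore equals $U_{\max}\chi_{\{p>0\}}$, which proves the claim.

Set $\nu_j=\lambda_j/\sigma_j$ and
$$
P(d)=\int g_1(d)\,d\nu_0+\sum_{j\ge1}\int g_2(d)\,d\nu_j .
$$
By convexity, $P(Du)-P(D\bar u)\ge\langle\lambda,D\bar u-Du\rangle>0$ for all admissible $u\ne\bar u$. Let $2e$ be the smallest of the numbers $U-\ell_0$ and $\ell_j-L$, $j\ge1$. Since $D(V_{\rm ad})$ is compact, there is $e'>0$ such that for $u\in V_{\rm ad}$,
$$
P(Du)\le P(D\bar u)+3e'\quad\Longrightarrow\quad\|Du-D\bar u\|_{C(\overline\Omega_0)}<e. \tag{3.5}
$$

Now approximate each $\nu_j$ by finitely many atoms in its support with the same total mass, and replace the atoms by small disjoint balls of proportional volume. This gives numbers $t_m>0$ and open sets $\omega_j^m$ within distance $1/m$ of $\operatorname{supp}\nu_j$ such that
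$$
|\omega_j^m|=t_ma_j/\sigma_j,\qquad t_m^{-1}\chi_{\omega_j^m}\,dx\rightharpoonup^*\nu_j .
$$
(We take $\omega_j^m=\emptyset$ if $a_j=0$.) The corresponding functionals $P_m$ converge to $P$ uniformly on the compact set $D(V_{\rm ad})$.

Fix $m$ so large that $|P_m-P|\le e'$ there, that the sets $\omega_j^m$ are disjoint and lie in $O_j\cap\Omega_0$, and that $|D\bar u-\ell_j|<e$ on $\omega_j^m$. For this anatomy, optimality gives
$$
P_m(Du_\beta)\le P_m(D\bar u)+\Phi(\bar u)/(\beta t_m).
$$
For large $\beta$, (3.5) applies to $u_\beta$ and yields (3.4). ∎

To bound $\ell_0$, we use the following inequality between averages of the dose.

**Lemma 3.2.** *Let $\overline B_R\subset\Omega_0$ and $q>0$. Let $\varphi\ge0$ be Lipschitz and vanish outside $B_R$, and assume that $\Delta\varphi$ is a finite measure. With $\eta_R(s)=\min\{1,CR^{n-2}s^{1-n/2}\}$, every $u\in V_{\rm ad}$ satisfies*
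$$
\langle-\Delta\varphi-q\varsigma_R,Du\rangle\le U_{\max}\int_0^T\!\!\int_{B_R}\big(\varphi-q(1-\eta_R(s))\Gamma(R)\big)^+d\xi\,ds .
$$

*Proof.* The left-hand side equals $\int_Qpu$ with $p(s)=\varphi-E_s\varphi-qG_s\varsigma_R\le\varphi-qG_s\varsigma_R$. Outside $B_R$ this is nonpositive. Inside $B_R$ we have $G_s\varsigma_R\ge(1-\eta_R(s))\Gamma(R)$ by (3.1). ∎

### 3.2 The control bound

At short distances, the dose of a stationary source is close to a Newtonian potential. The contrast between two spheres of radius comparable to $\rho$ is then limited by capacity. Giving up a small cap of the inner sphere beats this limit with controls of order $\rho^{-2}$. Beating it on the whole sphere requires controls of order $\rho^{-4}$.

**Theorem 3.3.** *Let $n\ge3$ and $\delta\in(0,1)$. There are $\kappa_\delta,M_\delta>0$ with the following property. For $M\ge M_\delta$, $U_{\max}\le\kappa_\delta M^2$ and every convex penalty, there is an anatomy with $\omega_T\neq\emptyset$ such that:*

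*(i) some control $0\le v\le M$ has $Dv\le L$ on all of $\omega_R$, and $Dv\ge U$ on $\omega_T$ outside a set of measure at most $\delta|\omega_T|$;*

*(ii) for all sufficiently large $\beta$, the solution $u_\beta$ violates the levels at every point of $\omega_T\cup\omega_R$.*

*Proof.* *Step 1: potentials that give up one cap.* Choose $m\ge1/\delta$ disjoint congruent open caps $\Sigma_1,\dots,\Sigma_m\subset\partial B_1$. Let $\psi\ge0$ be smooth, nonzero and supported in $\Sigma_1$. Let $W$ be the continuous function that equals $1-\gamma\psi$ on $\partial B_1$, is harmonic elsewhere, and vanishes at infinity.

The measure $-\Delta W$ has a smooth density on $\partial B_1$, which is affine in $\gamma$ and equals $n-2$ for $\gamma=0$. Fix $\gamma>0$ so small that this density is positive. By the strong maximum principle, $W<|x|^{2-n}$ for $|x|>1$. In particular, $W<L/U$ on the sphere $|x|^{n-2}=U/L$. By continuity, there is $\theta>1$ with
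$$
\theta^{n-2}<U/L\qquad\text{and}\qquad\max_{\partial B_\theta}W<L/U .
$$
Multiply $W$ by a constant slightly larger than $U$, mollify, and rotate. This produces nonnegative functions $f_1,\dots,f_m\in C_c^\infty(\mathbb R^n)$ whose potentials $N_i=\Gamma*f_i$ satisfy
$$
N_i>U\ \text{ on }\partial B_1\setminus\Sigma_i,\qquad N_i<L\ \text{ on }\partial B_\theta .
$$

*Step 2: the comparison controls.* Define $\rho$ by $T\rho^2M=\|f_1\|_\infty$, and put $R=\theta\rho$, $X_0=\partial B_\rho$ and $X_1=\partial B_R$. The stationary controls $v_i=f_i(\cdot/\rho)/(T\rho^2)$ take values in $[0,M]$. For large $M$, (3.1) gives, uniformly in $x\in\Omega_0$,
$$
0\le N_i(x/\rho)-Dv_i(x)\le C\int_0^T\min\{1,\rho^{n-2}s^{1-n/2}\}\,ds ,
$$
and the right-hand side tends to zero as $M\to\infty$.

For $M\ge M_\delta$ there are therefore neighborhoods $O_0\not\ni0$ of $X_0$ and $O_1$ of $X_1$ such that, for every $i$, we have $Dv_i<L$ on $O_1$ and $Dv_i(x)>U$ for all $x\in O_0$ with $x/|x|\notin\Sigma_i$. One of the $m$ disjoint cones over the caps contains at most the fraction $1/m$ of any given target. Hence (i) holds for every anatomy with $\omega_T\subset O_0$ and $\omega_R\subset O_1$.

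*Step 3: infeasibility on the full spheres.* Fix $q$ with $\theta^{n-2}<1+q<U/L$, and let $\varphi=\Gamma*(\varsigma_\rho-\varsigma_R)$. This function vanishes outside $B_R$ and satisfies
$$
0\le\varphi\le(\theta^{n-2}-1)\Gamma(R),\qquad\|\varphi\|_{L^1}\le C\rho^2 .
$$
The integrand in Lemma 3.2 is at most $\varphi$. Since $q>\theta^{n-2}-1$, it vanishes for $s\ge C\rho^2$. Thus for all $u\in V_{\rm ad}$,
$$
\langle\varsigma_\rho,Du\rangle-(1+q)\langle\varsigma_R,Du\rangle\le CU_{\max}\rho^4\le\frac{U-(1+q)L}2, \tag{3.6}
$$
provided $\kappa_\delta$ is small enough. For $k=1$ and $\ell_1>L$ close to $L$, this gives $\ell_0<U$ in (3.2). Lemma 3.1 now provides the anatomy and proves (ii). ∎

In practice, penalties are often tuned after the anatomy is known. The same spheres show that this does not remove the obstruction.

**Corollary 3.4.** *In the setting of Theorem 3.3, let $\Omega$ be a ball centered at $0$. Then there are concentric shells $\omega_T,\omega_R$ for which (i) holds and every radially symmetric $u\in V_{\rm ad}$ violates the level on all of $\omega_T$ or on all of $\omega_R$. For $\alpha=0$, this applies to $u_\beta$ for every convex penalty and every $\beta>0$.*

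*Proof.* Take thin shells around $X_0$ and $X_1$. By (3.6) and equicontinuity of $D(V_{\rm ad})$, every radial $u\in V_{\rm ad}$ satisfies
$$
Du(x)-(1+q)Du(x')<U-(1+q)L\qquad(x\in\omega_T,\ x'\in\omega_R).
$$
This excludes that $Du(x)\ge U$ and $Du(x')\le L$ hold together. For $\alpha=0$, problem $(\mathcal P)$ is rotation invariant, so its unique solution is radial. ∎

### 3.3 The approximation factor

The second example has three parts. The target lies near many tiny spheres. A first risk structure surrounds each of them so closely that short pulses cannot tell the two apart. A second risk structure encloses the whole cloud and collects the dose that escapes from stationary sources.

**Theorem 3.5.** *Let $n\ge3$ and $\delta>0$. There is $M_\delta$ with the following property. For all $M,U_{\max}\ge M_\delta$, all weights and every convex penalty, there is an anatomy such that for all sufficiently large $\beta$,*
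$$
\mathcal V(u_\beta)>0\qquad\text{and}\qquad\mathcal V(u_\beta)\ge\Big(1+\frac UL-\delta\Big)\mathcal V^*(M).
$$

*Proof.* *Step 1: parameters and geometry.* We may assume $q:=U/L-1-\delta/2>0$. Choose $L<\ell_2<\ell_1$ with $\ell_1+q\ell_2<U$. Then choose $\gamma\in(0,1)$ so small that
$$
A:=1+\gamma+\frac{q\gamma}{1-\gamma}<\frac{\ell_1}{\ell_2}.
$$
Define $\vartheta<1<\theta$ by $\vartheta^{2-n}=1+\gamma$ and $\theta^{2-n}=\gamma$, and put $\vartheta'=(1+\vartheta)/2$. These numbers remain fixed.

Let $\varepsilon,h>0$ be small. Take a maximal $h$-separated set $\{\zeta_i\}\subset\partial B_1$, and let $m_i$ be the $\varsigma_1$-measure of the Voronoi cell of $\zeta_i$. Then $\sum_im_i=1$, and each $m_i$ is comparable to $h^{n-1}$. Put $x_i=\vartheta\varepsilon\zeta_i$ and define $\rho_i$ by
$$
(1-\gamma)\,m_i\,\Gamma(\rho_i)=q\,\Gamma(\varepsilon). \tag{3.7}
$$
Each $\rho_i$ is comparable to $\rho:=\varepsilon h^{(n-1)/(n-2)}$. Since $\rho/(\varepsilon h)\to0$ as $h\to0$, the closed balls $\overline B_{\theta\rho_i}(x_i)$ are disjoint and lie in $B_{\vartheta'\varepsilon}$ for small $h$. Set
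$$
X_0=\bigcup_i\partial B_{\rho_i}(x_i),\qquad X_1=\bigcup_i\partial B_{\theta\rho_i}(x_i),\qquad X_2=\partial B_\varepsilon .
$$

We use two controls. The first is stationary:
$$
v=\frac1{T\,\Gamma(\varepsilon)}\sum_im_i\frac{\chi_{B_{\rho_i}(x_i)}}{|B_{\rho_i}|}.
$$
By (3.7), $Uv\le C_1\rho^{-2}$ with $C_1$ independent of $\varepsilon$ and $h$. The second is the pulse $\pi$ of Lemma 2.2 with $X=B_{\vartheta'\varepsilon}$, $r=(1-\vartheta')\varepsilon/2$ and $\eta=\varepsilon$. It does not depend on $h$.

Given $\varepsilon$ and $U_{\max}$, we determine $h$ by
$$
U_{\max}\,\rho^2=2C_1. \tag{3.8}
$$
Choose $\bar U(\varepsilon)$ so large that $U_{\max}\ge\bar U(\varepsilon)$ implies $h\le\varepsilon$ and $U\pi\le U_{\max}/2$. Then
$$
t_1v+t_2\pi\in V_{\rm ad}\qquad\text{for all }(t_1,t_2)\in[0,U]^2. \tag{3.9}
$$
Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $U_{\max}\ge\bar U(\varepsilon)$.

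*Step 2: the two doses.* We claim that, uniformly and up to $o(1)$, the doses take the following values.

| | on $X_0$ | on $X_1$ | on $X_2$ |
|---|---|---|---|
| $Dv$ | $A+q$ | $A$ | $1$ |
| $D\pi$ | $1$ | $1$ | $0$ |

The second row is Lemma 2.2. For the first, let $N=T\,\Gamma*v$. On the three sets, Newton's theorem gives
$$
N(x)=\sum_jm_j\big(\varepsilon/|x-x_j|\big)^{n-2}.
$$
On $X_2$, this is a Riemann sum with a smooth integrand, and its limit is $1$.

On the inner and outer sphere around $x_i$, the term $j=i$ equals $q/(1-\gamma)$ and $q\gamma/(1-\gamma)$, respectively, by (3.7). Since $\rho/(\varepsilon h)\to0$, the other terms add up to
$$
(1+o(1))\,\vartheta^{2-n}\sum_{j\ne i}m_j|\zeta_i-\zeta_j|^{2-n}.
$$
By the separation of the points, the terms with $|\zeta_i-\zeta_j|\le t$ contribute at most $Ct$ to this sum. The sum therefore converges, uniformly in $i$, to $(\Gamma*\varsigma_1)(\zeta_i)/\Gamma(1)=1$. Thus $N$ has the values in the first row.

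Finally, $N$ is bounded on the three sets, so (3.1) gives $0\le N-Dv\le C\int_0^T\eta_\varepsilon(s)\,ds=o(1)$ there.

*Step 3: the value of $\ell_0$.* Let $\mu_0$ and $\mu_1$ be the probability measures on $X_0$ and $X_1$ that spread the mass $m_i$ uniformly over the $i$-th sphere. The function $\varphi=\Gamma*(\mu_0-\mu_1)$ vanishes outside the balls $B_{\theta\rho_i}(x_i)$. It satisfies $\|\varphi\|_{L^1}\le C\rho^2$ and, by (3.7), $0\le\varphi\le q\Gamma(\varepsilon)$.

The integrand in Lemma 3.2 with $R=\varepsilon$ is therefore at most $\eta_\varepsilon(s)\varphi$. Using (3.8), we obtain for all $u\in V_{\rm ad}$
$$
\langle\mu_0-\mu_1-q\varsigma_\varepsilon,Du\rangle\le CU_{\max}\rho^2\int_0^T\eta_\varepsilon(s)\,ds=o(1).
$$
Hence $\ell_0\le\ell_1+q\ell_2+o(1)$ in (3.2).

For the reverse inequality, consider $t^*=(\ell_2,\ \ell_1-A\ell_2)$, which is an interior point of $[0,U]^2$. By Step 2, the control $t_1^*v+t_2^*\pi$ has doses $\ell_1+q\ell_2$, $\ell_1$ and $\ell_2$ on the three sets, up to $o(1)$. After multiplication by $1-o(1)$ it is feasible in (3.2). Thus
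$$
\ell_0=\ell_1+q\ell_2+o(1),
$$
and $\ell_0<U$ for small $\varepsilon$.

*Step 4: the masses of the multipliers.* Let $a_0,a_1,a_2$ be given by Lemma 3.1, and define the linear function
$$
F(t_1,t_2)=\big(a_0(A+q)-a_1A-a_2\big)\,t_1+(a_0-a_1)\,t_2 .
$$
Insert the controls (3.9) into (3.3). By Steps 2 and 3, the result is $F(t)\le F(t^*)+o(1)$ for all $t\in[0,U]^2$. Since $t^*$ is a fixed interior point, both coefficients of $F$ are $o(1)$. Together with $a_0+a_1+a_2=1$, this gives
$$
(a_0,a_1,a_2)=\frac{(1,1,q)}{2+q}+o(1).
$$

Fix $\varepsilon<L/(2U)$ so small that $\ell_0<U$, $a_1>0$ and $a_2/a_1\ge q-\delta/2$ for all $U_{\max}\ge\bar U(\varepsilon)$. Set $M_\delta=\max\{\bar U(\varepsilon),\,2U\|\pi\|_\infty\}$.

*Step 5: comparison of volumes.* The dose of $2U\pi$ exceeds $U$ on $B_{\vartheta'\varepsilon}$ and is below $L$ on a neighborhood $O_2$ of $X_2$. Apply Lemma 3.1(ii) with this $O_2$ and with $O_0=O_1=B_{\vartheta'\varepsilon}$.

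The control $0$ violates the levels only on $\omega_0$, and $2U\pi$ violates them only on $\omega_1$. Both are bounded by $M$, so
$$
\mathcal V^*(M)\le\min\{w_1|\omega_0|,\ w_2|\omega_1|\}.
$$
Convexity and $\ell_2<\ell_1$ give $\sigma_2\le\sigma_1$, and hence $|\omega_2|\ge(a_2/a_1)|\omega_1|$. For large $\beta$, (3.4) now yields
$$
\mathcal V(u_\beta)=w_1|\omega_0|+w_2|\omega_1|+w_2|\omega_2|\ge\Big(2+\frac{a_2}{a_1}\Big)\mathcal V^*(M)\ge\Big(1+\frac UL-\delta\Big)\mathcal V^*(M).
$$
The left-hand side is positive because $a_0>0$. ∎

Theorems 2.3, 3.3 and 3.5 together give the result announced in the introduction.

**Corollary 3.6.** *Let $n\ge3$ and $M\to\infty$. If $U_{\max}/M^2\to0$, then $\inf_g\varrho_g(M,U_{\max})\to\infty$. If $U_{\max}/M^2\to\infty$, then both $\inf_g\varrho_g(M,U_{\max})$ and the factor of the $L^1$ penalty (1.1) tend to $1+U/L$.*

## 4 One and two dimensions

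The examples above rely on the singularity of the Newtonian kernel. We now show that the squaring of the control bound does not occur in one dimension, where the computations of [1] were carried out.

**Proposition 4.1.** *Let $n=1$, or let $n=2$ and $U>2L$. Then Lemma 2.1 holds with $M^{-1/4}$ in place of $M^{-1/2}$. Consequently, Theorem 2.3 holds for $U_{\max}\ge C\delta^{-3}M$.*

*Proof.* Fix $q\in(1,U/L)$, with $q>2$ if $n=2$. Let $v,x,x'$ be as in Lemma 2.1, and put $r=|x-x'|$ and
$$
f(s)=\big\|\big(G_s(x,\cdot)-qG_s(x',\cdot)\big)^+\big\|_{L^1(\Omega)} .
$$
Then $U-qL\le M\int_0^Tf(s)\,ds$. It suffices to show $\int_0^Tf\le Cr^4$ for small $r$.

Write $\int_0^sK_\tau(\xi)\,d\tau=s^{1-n/2}\Psi(|\xi|/\sqrt s)$. The function $\Psi$ is positive and decreasing, has Gaussian decay, and satisfies $|\Psi'(\sigma)|\le C\sigma\Psi(\sigma)$ for $\sigma\ge1$. For $n=1$ it is Lipschitz. For $n=2$ we have $|\Psi'(\sigma)|\le1/(2\pi\sigma)$, and $\Psi(\sigma)=\frac1{2\pi}\log\frac1\sigma+O(1)$ near zero.

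For small $t$, these bounds give $\Psi(\sigma)\le q\Psi(\sigma+t)$ whenever $t\le\sigma\le c/t$. The same inequality holds for all $\sigma\le t$ if $n=1$, and for $Ct^q\le\sigma\le t$ if $n=2$. The integral of $\Psi(|\xi|)$ over the remaining region is $O(e^{-c/t^2})$ for $n=1$ and $O(t^{2q}\log\frac1t)$ for $n=2$. Hence there is $m>4$ with
$$
\int_{\mathbb R^n}\big(\Psi(|\xi|)-q\Psi(|\xi|+t)\big)^+d\xi\le C\min\{1,t^m\}\qquad(t>0).
$$
With (2.2), this implies
$$
f(s)\le Cs\min\{1,(r/\sqrt s)^m\}+Ce^{-c/s}.
$$

Let $s_1=r^{2-8/m}$. The last estimate gives $\int_0^{s_1}f\le Cr^4$, and $f(s)\le Csr^4$ on $[s_1,2s_1]$. Since $G_{s+s'}=G_s+E_sG_{s'}$ and $E_s$ is a positive contraction on $L^1$, the function $f$ is subadditive. Thus $f(s)\le Csr^4$ for all $s\ge s_1$, which proves the first claim.

The second claim follows by using $2r=\kappa M^{-1/4}$ in the proof of Theorem 2.3. ∎

## 5 Conclusions

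For the heat equation with nonnegative distributed controls and a large penalty parameter, the $L^1$ penalty controls the violated volume uniformly in the anatomy, provided its control bound is sufficiently large compared with that of the competitor. In three and more dimensions, the required bound is of order $M^2$ and the limiting factor is $1+U/L$. No other convex penalty fixed in advance improves either quantity. On a ball, the quadratic order remains necessary even if the penalty is tuned to the anatomy.

We have not determined the best factor for $n\le2$, the required control bound for $n=2$ and $U\le2L$, or the best factor when the penalty may depend on the anatomy. The upper bound uses controls acting near the target, so controls confined to a subdomain and radiative transport models need a different argument.
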